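\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assu}{Assumption}

\title{The Adaptive Biasing Force algorithm with non-conservative forces:
a sharp convergence threshold and robustness near gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regular solutions of the mean-field overdamped Adaptive Biasing Force
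equation and of its projected version, on the torus, with a Euclidean reaction
coordinate and a $\mathcal C^1$ force that need not be a gradient. Leli\`evre,
Maurin and Monmarch\'e proved exponential convergence when the force is either
a gradient or weakly coupled. We first prove it under a single condition,
which contains both cases and weighs the coupling against the irreversibility
of a stationary state. We then prove it for all forces uniformly close to an
arbitrary gradient. The admissible error is an inverse polynomial in two
parameters of the potential, with constants that depend only on the number of
reaction coordinates. Finally, we show that the threshold in our condition is
optimal: everywhere strictly beyond it, there are smooth forces with infinitely
many stationary states.
\end{abstract}

\section{Introduction}

Sections~\ref{subsec:setting} and~\ref{subsec:ABF} describe the sampling
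problem and the two algorithms. Section~\ref{subsec:nc} reviews what is known
for non-conservative forces and explains what this paper adds.

\subsection{Setting}\label{subsec:setting}

Let $\IT=\IR/\IZ$ and $1\le m<n$. A point of $\IT^n$ is written
$(x,y)\in\IT^m\times\IT^{n-m}$, and vector fields are split accordingly, as in
$\cF=(\cF_1,\cF_2)$. The \textit{overdamped Langevin dynamics} with force $\cF$
at inverse temperature $\beta$ is
\[
\dd Z_t=\cF(Z_t)\,\dd t+\sqrt{2\beta^{-1}}\,\dd W_t .
\]
We take $\beta=1$. The general case is obtained by replacing $\cF$ with
$\beta\cF$ and $t$ with $t/\beta$. If the force is \textit{conservative}, that
is $\cF=-\nabla V$, the dynamics samples the density proportional to $e^{-V}$.
It does so slowly when $V$ has high barriers.

Suppose that these barriers lie along the \textit{reaction coordinate}
$\xi(x,y)=x$. For a density $\nu$ on $\IT^n$, write
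$\nu^\xi(x)=\int\nu(x,y)\,\dd y$ for its marginal and
$\nu_x=\nu(x,\cdot)/\nu^\xi(x)$ for its conditional densities. The
\textit{free energy} and the biased equilibrium are
\begin{equation}\label{eq:A}
A(x)=-\ln\int_{\IT^{n-m}}e^{-V(x,y)}\,\dd y,\qquad \mu_A(x,y)=e^{-V(x,y)+A(x)} .
\end{equation}
Since $\mu_A^\xi=1$, adding $\nabla A$ to the force removes the barriers
along $\xi$.

\subsection{The Adaptive Biasing Force method}\label{subsec:ABF}

The \textit{Adaptive Biasing Force} (ABF) method \cite{DP,HC} replaces the
unknown $\nabla A$ with the current conditional mean of $-\cF_1$. The
\textit{Projected} method (PABF) \cite{AL} keeps only the gradient part of this
mean. In the mean-field description, the law of the process solves
\begin{equation}\label{eq:ABF}
\left\{\begin{array}{l}
\partial_t\pi_t=\Delta\pi_t-\nabla\cdot(\cF\pi_t)-\nabla_x\cdot(B_t\pi_t),\\[1mm]
B_t=\sP G_t,\qquad
G_t(x)=-\displaystyle\int_{\IT^{n-m}}\cF_1(x,y)\,\pi_{t,x}(y)\,\dd y .
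\end{array}\right.
\end{equation}
Here $\sP$ is the identity for ABF, and the orthogonal projection of
$L^2(\IT^m,\IR^m)$ onto gradients for PABF. In both cases $\sP$ is an
orthogonal projection that fixes gradients. By the Calder\'on--Zygmund theorem
it is bounded on $L^p$ for $1<p<\infty$, with a norm depending only on $m$
and $p$.

For conservative forces, exponential convergence to $\mu_A$ goes back to
Leli\`evre, Rousset and Stoltz \cite{LRS}. It was extended to a weighted
projection in \cite{AL}, and to both versions of \eqref{eq:ABF} in
\cite[Theorem~2]{LMM}. Other analyses treat a self-interacting version
\cite{BBM}, adaptive biasing potentials \cite{LLM} and partially biased
dynamics \cite{BCCHL}, all with conservative forces.

\subsection{The non-conservative case}\label{subsec:nc}

A force that is computed approximately has no reason to be a gradient. This led
Leli\`evre, Maurin and Monmarch\'e \cite{LMM} to study \eqref{eq:ABF} for
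general $\cF$. They showed that a stationary state $\pi_\infty$ always exists.
Let $R$ be a log-Sobolev constant of $\pi_\infty$, let $\rho$ be one for all its
conditional densities, and let $M>0$ be a Lipschitz constant of $\cF_1$ in the
variable $y$.\footnote{Assumption~2 of \cite{LMM} names the variable $x$, but
the proof of Lemma~3 there uses the variable $y$. Our counterexample covers both
readings. Statements of \cite{LMM} are numbered as in its arXiv version of
February 2021.} Their Theorem~3 reads
\begin{equation}\label{eq:LMM}
M<2\rho\qquad\Longrightarrow\qquad
\cH(\pi_t|\pi_\infty)\le K\exp\Big(-2R\Big(1-\frac{M}{2\rho}\Big)t\Big),
\end{equation}
where $\cH$ is the relative entropy. To our knowledge this is still the best
convergence result for non-conservative forces.

The hypothesis of \eqref{eq:LMM} asks for weak coupling between $x$ and $y$,
and does not take into account how close $\cF$ is to a gradient. For instance,
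it fails for $V=\cos(2\pi(y-kx))$ when the integer $k$ is large. For such a
potential, \eqref{eq:LMM} gives neither convergence nor uniqueness of the
stationary state, however small the error on the force. It also leaves open
whether any hypothesis is needed. We address these questions for both
algorithms, within the class of solutions fixed in Assumption~\ref{assu}.
\begin{itemize}
\item Theorem~\ref{thm:cv} gives exponential convergence under a condition
$\gamma<1$, where $\gamma$ combines the coupling with the stationary
probability current. One has $\gamma=0$ for gradients and
$\gamma\le M^2/(4\rho^2)$ in general.
\item Theorem~\ref{thm:robust} gives it for every $V\in\mathcal C^2$ as soon as
$\|\cF+\nabla V\|_\infty$ is below a polynomial threshold determined by $V$. No
information on the stationary state is required.
\item Theorem~\ref{thm:sharp} shows that uniqueness can fail, and that neither
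the constant $1$ in $\gamma<1$ nor the constant $2$ in \eqref{eq:LMM} can be
increased.
\end{itemize}

\noindent\textbf{Outline of this paper.} Section~\ref{sec:main} collects the
tools and states the three theorems. They are proved in
Sections~\ref{sec:cv}, \ref{sec:robust} and~\ref{sec:sharp} respectively.

\section{Main results}\label{sec:main}

\subsection{Relative entropy and preliminary inequalities}

The relative entropy and the Fisher information of two probability densities
are
\[
\cH(\nu|\mu)=\int\nu\ln\frac\nu\mu,\qquad
I(\nu|\mu)=\int\Big|\nabla\ln\frac\nu\mu\Big|^2\nu .
\]
We say that $\mu$ satisfies $LSI(\rho)$ if $2\rho\,\cH(\nu|\mu)\le I(\nu|\mu)$
for all $\nu$. In that case the Csisz\'ar--Kullback inequality and the
Otto--Villani theorem \cite{OV} give
\begin{equation}\label{eq:CKOV}
\|\nu-\mu\|_{L^1}^2\le2\cH(\nu|\mu)\le\frac{I(\nu|\mu)}\rho,\qquad
W_2^2(\nu,\mu)\le\frac2\rho\cH(\nu|\mu)\le\frac{I(\nu|\mu)}{\rho^2},
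\end{equation}
with $W_2$ the quadratic Wasserstein distance. The optimal log-Sobolev and
Poincar\'e constants of the uniform measure on a unit torus both equal $4\pi^2$
\cite{BGL}. We write $\|\cdot\|_p$ for the norm of $L^p(\IT^m)$, and
$\|\cdot\|_\infty$ for any supremum norm.

A \textit{stationary state} $(\pi_\infty,B_\infty)$ is a time-independent weak
solution of \eqref{eq:ABF}, with $\pi_\infty\in H^1$ a continuous positive
probability density. As in \cite{LMM}, the Cauchy problem is outside our scope
(see \cite{JLR} for ABF), and the convergence statements concern solutions that
are regular in the following sense.

\begin{assu}\label{assu}
The force $\cF$ belongs to $\mathcal C^1(\IT^n,\IR^n)$. A solution of
\eqref{eq:ABF} is a family of probability densities which is continuous on
$[0,\infty)\times\IT^n$, positive for $t>0$, and such that $\partial_t\pi$ and
$\nabla^2\pi$ are in $L^p_{loc}((0,\infty)\times\IT^n)$ for all $p<\infty$.
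Unless the solution is stationary, $\pi_0$ is smooth and $\pi_0^\xi>0$.
\end{assu}

Every stationary state is a solution in this sense. Indeed $B_\infty\in L^p$
for all $p<\infty$, so elliptic regularity gives successively
$\pi_\infty\in W^{1,p}$, $B_\infty\in W^{1,p}$ and $\pi_\infty\in W^{2,p}$.
Differential inequalities below hold for almost every $t$. The letter $K$
denotes constants that may depend on all the data and on the solution, but not
on $t$.

We use three results of \cite{LMM}. Set $r_t=\pi_t^\xi$ and
$I_M(t)=I(r_t|1)$.
\begin{itemize}
\item[(F1)] \cite[Lemma 1, Propositions 1 and 2]{LMM} The marginal solves
$\partial_tr_t=\Delta r_t+\nabla\cdot((G_t-B_t)r_t)$, where $G_t-B_t$ is
divergence-free. Thus $\frac{\dd}{\dd t}\cH(r_t|1)=-I_M$ and
$\frac{\dd}{\dd t}\|r_t-1\|_2^2=-2\|\nabla r_t\|_2^2$. For $t\ge1$,
\begin{equation}\label{eq:flat}
\|r_t-1\|_\infty\le Ke^{-4\pi^2t},\qquad
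\int_t^\infty\big(I_M(t')+\|\nabla r_{t'}\|_2^2\big)\dd t'\le Ke^{-8\pi^2t}.
\end{equation}
In particular $\pi_\infty^\xi=1$ for every stationary state.
\item[(F2)] \cite[Theorem 1]{LMM} A stationary state exists.
\item[(F3)] \cite[Proposition 4]{LMM} For a bounded vector field $b$ on
$\IT^n$, the equation $\Delta\nu=\nabla\cdot(b\nu)$ has exactly one solution
among probability densities in $H^1$. Both $\nu$ and $1/\nu$ are bounded in
terms of $n$ and of a bound on $\|b\|_\infty$.
\end{itemize}
By the Holley--Stroock lemma \cite[Proposition~5.1.6]{BGL}, every stationary
state satisfies $LSI(R)$ for some $R>0$, and its conditional densities satisfy
$LSI(\rho)$ for some $\rho>0$ independent of $x$.

\subsection{Precise statements of the results}

Fix a stationary state. Its \textit{current velocity} is the continuous field
\begin{equation}\label{eq:v}
v=\cF+(B_\infty,0)-\nabla\ln\pi_\infty .
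\end{equation}
It satisfies $\nabla\cdot(\pi_\infty v)=0$, and it vanishes exactly when the
stationary process is reversible. For a continuous $f:\IT^n\to\IR^m$, let $[f]$
be the smallest constant such that
\begin{equation}\label{eq:bracket}
\Big|\int_{\IT^{n-m}}f(x,y)\big(\nu(y)-\pi_{\infty,x}(y)\big)\dd y\Big|
\le[f]\,\sqrt{I(\nu|\pi_{\infty,x})}
\end{equation}
for all $x$ and all positive $\mathcal C^1$ densities $\nu$. This is a
transport--information constant in the sense of \cite{GLWY}. By
\eqref{eq:CKOV},
\begin{equation}\label{eq:bracketbound}
[f]\le\min\Big(\frac{\mathrm{Lip}_y(f)}{\rho},\frac{\|f\|_\infty}{\sqrt\rho}\Big).
\end{equation}
We measure the coupling by $\sM=[\cF_1]$ and the irreversibility by
$\sL=[v_1]$, and we set
\[
\gamma(\sM,\sL)=\max_{0\le\ell\le\sL}\ell(\sM-\ell)=
\begin{cases}\sL(\sM-\sL)&\text{if }\sL\le\sM/2,\\
\sM^2/4&\text{otherwise.}\end{cases}
\]
To let the rate benefit from the global constant $R$ as well, we also define,
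for $\theta\in[0,1)$,
\begin{equation}\label{eq:gammatheta}
\gamma_\theta=\max_{\alpha\ge0}\ \alpha\big(\theta\alpha+\min(\sL,\sM-\alpha)\big)
\ \le\ \frac{\sM^2}{4(1-\theta)} .
\end{equation}
Note that $\gamma_0=\gamma(\sM,\sL)$.

\begin{theo}\label{thm:cv}
Consider ABF or PABF under Assumption~\ref{assu}, and suppose that some
stationary state satisfies $\gamma:=\gamma(\sM,\sL)<1$. Then it is the only
stationary state. With $\Lambda=2\rho(1-\gamma)$, every solution satisfies, for
all $t\ge0$,
\begin{equation}\label{eq:cv}
\cH(\pi_t|\pi_\infty)+\|B_t-B_\infty\|_2^2\le
\begin{cases}Ke^{-\min(\Lambda,8\pi^2)t}&\text{if }\Lambda\ne8\pi^2,\\
K(1+t)^2e^{-8\pi^2t}&\text{if }\Lambda=8\pi^2.\end{cases}
\end{equation}
More generally, \eqref{eq:cv} holds with
$\Lambda=2\theta R+2(1-\theta-\gamma_\theta)\rho$ for every $\theta\in[0,1)$
such that $\gamma_\theta\le1-\theta$.
\end{theo}

The condition $\gamma<1$ means that
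\[
\sM<2,\qquad\text{or}\qquad
\sM\ge2\ \text{ and }\ \sL<\tfrac12\big(\sM-\sqrt{\sM^2-4}\big).
\]
In particular $\sM\sL<1$ is enough, whatever the size of the coupling.

\begin{rem}
Both convergence results of \cite{LMM} are recovered. If $\cF=-\nabla V$, then
$(\mu_A,\nabla A)$ is stationary with $v=0$, so $\gamma=0$ and $\Lambda=2\rho$.
If $M<2\rho$, then $\sM\le M/\rho<2$ by \eqref{eq:bracketbound}. The choice
$\theta=1-M/(2\rho)$ is allowed by \eqref{eq:gammatheta} and gives
$\Lambda\ge2\theta R$. This yields \eqref{eq:LMM}, because the uniform marginal
forces $R\le4\pi^2$. Under the same hypothesis, $\theta=0$ gives
$\Lambda\ge2\rho-M^2/(2\rho)$, a rate that does not involve $R$.
\end{rem}

Like \eqref{eq:LMM}, Theorem~\ref{thm:cv} refers to a stationary state that is
usually unknown. The hypothesis of the next result involves only the data.
Given $V\in\mathcal C^2(\IT^n)$, let $\kappa\in(0,4\pi^2]$ be such that
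\begin{equation}\label{eq:kappa}
\kappa\,\mathrm{Var}_{\mu_{A,x}}(\varphi)\le\int_{\IT^{n-m}}|\nabla\varphi|^2\mu_{A,x}
\qquad\text{for all }x\in\IT^m,\ \varphi\in\mathcal C^1(\IT^{n-m}).
\end{equation}
Such a constant always exists. Set
\[
D=\|\nabla_xV-\nabla A\|_\infty,\qquad Q=\frac{2\pi+D}{\sqrt\kappa}.
\]

\begin{theo}\label{thm:robust}
There exist $c,N>0$, depending only on $m$, with the following property. Let
$V\in\mathcal C^2(\IT^n)$ and $\eta\in(0,1)$. Consider ABF or PABF under
Assumption~\ref{assu}, with
\[
\varepsilon:=\|\cF+\nabla V\|_\infty\le c\,(\eta/Q)^N .
\]
Then there is exactly one stationary state. It satisfies
$\|B_\infty-\nabla A\|_2\le\sqrt3\,Q\varepsilon$, and for every solution and all
$t\ge0$,
\[
\cH(\pi_t|\pi_\infty)+\|B_t-B_\infty\|_2^2\le Ke^{-2(1-\eta)\kappa t}.
\]
\end{theo}

No derivative of the error has to be small. The tolerance depends on $V$ and $n$
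only through $D$ and $\kappa$. These two numbers are unchanged when a function
of $x$ is added to $V$, so the free-energy barriers play no role. At inverse
temperature $\beta$, the constant $D$ is $O(\beta)$. The tolerance is therefore
polynomial in $1/\beta$ whenever the conditional measures are not metastable,
in the sense that $1/\kappa$ grows at most polynomially.

The last result shows the limits of the first two.

\begin{theo}\label{thm:sharp}
In each of the following situations there is a smooth force $\cF$ for which ABF
and PABF have infinitely many stationary states.
\begin{itemize}
\item[(i)] Let $1\le m<n$, and let $\sM_0,\sL_0>0$ satisfy
$\gamma(\sM_0,\sL_0)>1$. One can require that $\sM\le\sM_0$ and $\sL\le\sL_0$
for one of the stationary states.
\item[(ii)] Let $m=1$, $n=2$ and $\epsilon>0$. One can require that $\cF_1$ is
$(2+\epsilon)\rho$-Lipschitz in each variable, where $\rho$ is a conditional
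log-Sobolev constant of one of the stationary states.
\item[(iii)] Let $m=1$, $n=2$ and $V=-\cos(2\pi(y-x))$, and consider the
algorithms at a large enough inverse temperature $\beta$. One can require that
$\|\cF+\nabla V\|_\infty\le C\beta^{-1/2}\ln\beta$, with $C$ independent
of~$\beta$.
\end{itemize}
\end{theo}

\begin{rem}
In (iii), the conditional density of $z=y-x\in[-\frac12,\frac12]$ decreases with
$|z|$. The bound $(\varphi(z)-\varphi(0))^2\le z\int_0^z\varphi'^2$ then gives
\eqref{eq:kappa} for $\beta V$ with $\kappa=8$, while $D=2\pi\beta$. By
Theorems~\ref{thm:robust} and~\ref{thm:sharp}, the force error tolerated by this
potential lies between two negative powers of $\beta$.
\end{rem}

We do not settle the boundary case $\gamma=1$, and we make no claim that the
rates or the exponent $N$ are optimal.

\section{Long-time convergence}\label{sec:cv}

Section~\ref{subsec:inter} contains two lemmas, from which
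Theorem~\ref{thm:cv} is deduced in Section~\ref{subsec:proof1}. We use the
splitting of the entropy into a macroscopic and a microscopic part, as in
\cite{LRS,LMM}. For conservative forces, those works absorb the nonlinear term
through an identity for $G_t-\nabla A$ (see \cite[Lemma~5]{LMM}). The new point
is that this identity survives for a general force, up to a term involving
only $v_1$.

\subsection{Intermediate results}\label{subsec:inter}

\begin{lem}\label{lem:entropy}
Let $\nu$ be a positive $\mathcal C^1$ density on $\IT^n$ with $\nu^\xi=1$, and
let $v$ be a continuous field with $\nabla\cdot(\nu v)=0$. Set
$c_t=\cF+(B_t,0)-\nabla\ln\nu-v$. Then
\[
\frac{\dd}{\dd t}\cH(\pi_t|\nu)=-I(\pi_t|\nu)
+\int_{\IT^n}c_t\cdot\nabla\ln\frac{\pi_t}\nu\ \pi_t,
\qquad
\int_{\IT^{n-m}}\nabla_x\ln\frac{\pi_t}\nu\ \pi_{t,x}\,\dd y=a+s,
\]
where $s=\nabla\ln r_t$ and $a(x)=-\int\nabla_x\ln\nu\,(\pi_{t,x}-\nu_x)\,\dd y$.
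\end{lem}

\begin{proof}
The equation reads
$\partial_t\pi_t=\nabla\cdot(\pi_t(\nabla\ln(\pi_t/\nu)-v-c_t))$. Multiply it by
$\ln(\pi_t/\nu)$ and integrate by parts. The term in $v$ is
$\int\nu v\cdot\nabla(\pi_t/\nu)=0$. The second identity follows from
$\int\nabla_x\pi_t\,\dd y=\nabla r_t$ and $\int\nabla_x\nu\,\dd y=0$.
\end{proof}

In the rest of this section we take $\nu=\pi_\infty$ and $v$ as in
\eqref{eq:v}. We set
\[
g=G_t-G_\infty,\qquad
\omega^2=\int_{\IT^m}I(\pi_{t,x}|\pi_{\infty,x})\,\dd x,
\]
so that $c_t=(\sP g,0)$.

\begin{lem}\label{lem:key}
One has $\|g\|_2\le\sM\omega$ and $\|a\|_2\le(\sM+\sL)\omega$. For
$\theta\in[0,1)$,
\[
\int_{\IT^m}\big(\sP g-(1-\theta)a\big)\cdot a\le\gamma_\theta\,\omega^2 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:v}, $\nabla_x\ln\pi_\infty=\cF_1+B_\infty-v_1$, and $B_\infty$ does
not depend on $y$. Hence
\begin{equation}\label{eq:agw}
a=g+w,\qquad w(x)=\int_{\IT^{n-m}}v_1(x,y)(\pi_{t,x}-\pi_{\infty,x})\,\dd y .
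\end{equation}
By \eqref{eq:bracket}, $\|g\|_2\le\sM\omega$ and $\|w\|_2\le\sL\omega$. This
gives the first two bounds. For the last one we may assume $\omega>0$. Let
$\alpha=\|\sP a\|_2/\omega$. Since $\sP$ is an orthogonal projection, we have
two estimates of the same quantity:
\[
\int\sP g\cdot a=\int g\cdot\sP a\le\sM\alpha\,\omega^2,\qquad
\int\sP g\cdot a=\|\sP a\|_2^2-\int w\cdot\sP a\le(\alpha^2+\sL\alpha)\,\omega^2 .
\]
Take the smaller one and subtract
$(1-\theta)\|a\|_2^2\ge(1-\theta)\alpha^2\omega^2$. The result is at most
$\alpha(\theta\alpha+\min(\sL,\sM-\alpha))\omega^2\le\gamma_\theta\omega^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cv}}\label{subsec:proof1}

\begin{proof}
Fix $\theta\in[0,1)$ with $\gamma_\theta\le1-\theta$. Then $\gamma_\theta<1$ and
$\Lambda>0$, either because $\theta>0$ or because $\gamma_0<1$. Write
$E=\cH(\pi_t|\pi_\infty)$, $I=I(\pi_t|\pi_\infty)$ and
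\[
E_m=\int_{\IT^m}\cH(\pi_{t,x}|\pi_{\infty,x})\,r_t,\qquad
I_m=\int_{\IT^m}I(\pi_{t,x}|\pi_{\infty,x})\,r_t
=\int_{\IT^n}\Big|\nabla_y\ln\frac{\pi_t}{\pi_\infty}\Big|^2\pi_t .
\]
Let $\epsilon_t=\|r_t-1\|_\infty$, and let $t_0\ge1$ be such that
$\epsilon_t\le\frac12$ for $t\ge t_0$. In this proof $C$ denotes constants
depending only on $\sM,\sL,\theta,\rho,R$.

\medskip\noindent\textbf{Step 1:} We derive a differential inequality for
$t\ge t_0$. Lemma~\ref{lem:entropy} and Jensen's inequality give
\[
E'=-I+\int_{\IT^m}\sP g\cdot(a+s)\,r_t,\qquad
I\ge I_m+\int_{\IT^m}|a+s|^2r_t .
\]
Apply the second bound to a fraction $1-\theta$ of $I$, and drop the term
$-(1-\theta)\int|s|^2r_t$:
\[
E'\le-\theta I-(1-\theta)I_m+\int\big(\sP g-(1-\theta)a\big)\cdot a\,r_t
+\int\big(\sP g-2(1-\theta)a\big)\cdot s\,r_t .
\]
We have $\omega^2\le(1+2\epsilon_t)I_m$. By Lemma~\ref{lem:key}, the first
integral is at most $(\gamma_\theta+C\epsilon_t)I_m$. Since
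$\int|s|^2r_t=I_M$, the second is at most $C\sqrt{I_mI_M}$. Therefore
\[
E'\le-\mathcal D+C\epsilon_tI_m+C\sqrt{I_mI_M},\qquad
\mathcal D:=\theta I+(1-\theta-\gamma_\theta)I_m .
\]
Now $\mathcal D\ge(1-\gamma_\theta)I_m$. Moreover $E=E_m+\cH(r_t|1)$, so the
log-Sobolev inequalities give
$\mathcal D\ge\Lambda E_m\ge\Lambda(E-I_M/(8\pi^2))$. By Young's inequality,
for every $\eta\in(0,\frac12]$,
\[
E'\le-(1-\eta-C\epsilon_t)\mathcal D+\frac C\eta I_M .
\]
We enlarge $t_0$ so that $C\epsilon_t\le\frac12$ here, and obtain
\begin{equation}\label{eq:diffineq}
E'\le-\Lambda(1-\eta-C\epsilon_t)E+\frac C\eta I_M,\qquad t\ge t_0 .
\end{equation}

\noindent\textbf{Step 2:} We integrate \eqref{eq:diffineq}, allowing $\eta$ to
depend on time. Since $\epsilon_t$ is integrable, Gronwall's lemma gives
\[
E(t)\le Ke^{-\Lambda\int_{t_0}^t(1-\eta)}
+K\int_{t_0}^te^{-\Lambda\int_u^t(1-\eta)}\,\frac{I_M(u)}{\eta(u)}\,\dd u .
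\]
Cut the last integral into unit intervals and use
$\int_j^{j+1}I_M\le Ke^{-8\pi^2j}$, from \eqref{eq:flat}. There are three cases.
\begin{itemize}
\item[(i)] If $\Lambda<8\pi^2$, take
$\eta(u)=\frac12e^{-(8\pi^2-\Lambda)u/2}$. Then $\eta$ and
$e^{\Lambda u}I_M/\eta$ are integrable, so $E(t)\le Ke^{-\Lambda t}$.
\item[(ii)] If $\Lambda>8\pi^2$, take $\eta$ constant with
$\Lambda(1-\eta)>8\pi^2$. Then $E(t)\le Ke^{-8\pi^2t}$.
\item[(iii)] If $\Lambda=8\pi^2$, take $\eta\equiv1/(2+t)$ on $[t_0,t]$. Then
$E(t)\le K(1+t)^2e^{-8\pi^2t}$.
\end{itemize}

\noindent\textbf{Step 3:} By the Csisz\'ar--Kullback inequality,
$|G_t-G_\infty|^2\le2\|\cF\|_\infty^2\cH(\pi_{t,x}|\pi_{\infty,x})$. Hence
\begin{equation}\label{eq:bias}
\|B_t-B_\infty\|_2^2\le4\|\cF\|_\infty^2\,\cH(\pi_t|\pi_\infty)
\qquad\text{whenever }r_t\ge\tfrac12 .
\end{equation}
This proves \eqref{eq:cv} for $t\ge t_0$. On $[0,t_0]$ its left-hand side is
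bounded. Uniqueness follows by applying \eqref{eq:cv} to any other stationary
state.
\end{proof}

\section{Perturbations of a conservative force}\label{sec:robust}

Section~\ref{subsec:prelim} gives inequalities for $\mu_A$ and shows that $G_t$
is close to $\nabla A$ on average in time. Section~\ref{subsec:proof2} inserts
these bounds in an $L^2$ estimate to prove Theorem~\ref{thm:robust}. Sobolev
embeddings are used in the variable $x$ only, which is why $n$ does not appear
in the tolerance.

Call a constant \textit{controlled} if it is at most $c'(Q/\eta)^{N'}$, with
$c',N'$ depending only on $m$. We write $X\lesssim Y$ if $X\le CY$ for a
controlled $C$. Since $\kappa\le4\pi^2$,
\[
1+D/\sqrt\kappa\le Q,\qquad\kappa^{-1/2}\le Q,\qquad D\le2\pi Q .
\]
We assume $\varepsilon\le1$. The words ``for small $\varepsilon$'' mean that
$\varepsilon\le1/C$ for a suitable controlled $C$. They are used finitely many
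times, and this defines $c$ and $N$. Set
\[
\delta=\cF+\nabla V,\qquad\sigma=\nabla_xV-\nabla A=-\nabla_x\ln\mu_A,\qquad
h_t=\frac{\pi_t}{\mu_A},\qquad u_t=G_t-\nabla A .
\]
For a function $f$ on $\IT^n$, let $\|f\|$ be its norm in $L^2(\mu_A)$, and let
\[
\bar f(x)=\int f(x,y)\mu_{A,x}(y)\,\dd y,\qquad
S_f(x)=\Big(\int|f(x,y)|^2\mu_{A,x}(y)\,\dd y\Big)^{1/2}.
\]
Thus $\bar\sigma=0$ and $\|S_f\|_2=\|f\|$. As $\sP\nabla A=\nabla A$,
equation~\eqref{eq:ABF} becomes
\begin{equation}\label{eq:h}
\mu_A\partial_th_t=\nabla\cdot\Big(\mu_A\big(\nabla h_t-(\delta+(\sP u_t,0))h_t\big)\Big),
\qquad r_tu_t=\overline{(\sigma-\delta_1)h_t}.
\end{equation}
In particular $|u_t|\le D+\varepsilon$. Finally, fix $p=m+2$ and $q=2p/m$, so
that $\frac1p+\frac1q=\frac12$.

\subsection{Preliminary estimates}\label{subsec:prelim}

Items (i) and (ii) below are the Poincar\'e version of the two-scale argument
of \cite{L09}.

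\begin{lem}\label{lem:twoscale}
For $f\in\mathcal C^1(\IT^n)$:
\begin{itemize}
\item[(i)] $\nabla\bar f=\overline{\nabla_xf}-\overline{\sigma f}$ and
$\|\overline{\sigma f}\|_2\le(Q-1)\|\nabla_yf\|$;
\item[(ii)] $\|f-\int f\mu_A\|\le Q^2\|\nabla f\|$;
\item[(iii)] $\|S_f\|_q\lesssim(\|f\|+\|\nabla f\|)^{1-2/p}\|f\|^{2/p}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) The identity comes from $\nabla_x\mu_A=-\sigma\mu_A$. The bound follows from
$\overline{\sigma f}=\overline{\sigma(f-\bar f)}$ and \eqref{eq:kappa}.

(ii) By \eqref{eq:kappa}, the Poincar\'e inequality on $\IT^m$ and (i),
\[
\kappa\,\mathrm{Var}_{\mu_A}(f)\le\|\nabla_yf\|^2+\|\nabla\bar f\|_2^2
\le\|\nabla_yf\|^2+\big(\|\nabla_xf\|+(Q-1)\|\nabla_yf\|\big)^2
\le Q^2\|\nabla f\|^2 .
\]

(iii) The function $S_f$ is the $L^2(\dd y)$ norm of $f\sqrt{\mu_A}$, whose
gradient in $x$ is $(\nabla_xf-\frac12\sigma f)\sqrt{\mu_A}$. Hence
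$|\nabla S_f|\le S_{\nabla_xf}+\frac D2S_f$ almost everywhere. Conclude with the
Gagliardo--Nirenberg inequality
$\|S\|_q\le C_m\|S\|_{H^1}^{1-2/p}\|S\|_2^{2/p}$ on $\IT^m$.
\end{proof}

\begin{lem}\label{lem:average}
Every solution satisfies
$\int_1^t\|u_{t'}\|_2^2\,\dd t'\le K+3Q^2\varepsilon^2t$ for $t\ge1$. Every
stationary state satisfies $\|u_\infty\|_2\le\sqrt3\,Q\varepsilon$.
\end{lem}

\begin{proof}
Use Lemma~\ref{lem:entropy} with $\nu=\mu_A$ and $v=0$. Then
$c_t=\delta+(\sP u_t,0)$ and $a=\int\sigma\pi_{t,x}\,\dd y$. Moreover
$u_t=a-w$, where $w=\int\delta_1\pi_{t,x}\,\dd y$. Note that $|a|\le D$ and
$|w|\le\varepsilon$. Write $\nabla\ln h_t=(a+s,0)+\Xi$, so that
$\int\Xi_1\pi_{t,x}\,\dd y=0$. With $\sP^\perp=\mathrm{Id}-\sP$, we have
$w+\sP u_t-a=-\sP^\perp u_t$, and therefore
\[
\frac{\dd}{\dd t}\cH(\pi_t|\mu_A)=\int_{\IT^n}(\delta-\Xi)\cdot\Xi\ \pi_t
-\int_{\IT^m}(\sP^\perp u_t+s)\cdot(a+s)\,r_t .
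\]
The first term is at most $\frac12(\varepsilon^2-J)$, where
$J=\int|\nabla_y\ln h_t|^2\pi_t$. For the second one,
$\int\sP^\perp u_t\cdot s\,r_t=\int\sP^\perp u_t\cdot\nabla r_t=0$, while
$-\int s\cdot(a+s)r_t\le D\|\nabla r_t\|_2$ and
\begin{align*}
-\int\sP^\perp u_t\cdot a\,r_t
&\le-\|\sP^\perp a\|_2^2+\varepsilon\|\sP^\perp a\|_2+D(D+\varepsilon)\|r_t-1\|_2\\
&\le\frac{\varepsilon^2}4+D(D+\varepsilon)\|r_t-1\|_2 .
\end{align*}
By \eqref{eq:flat}, $\|r_t-1\|_2$ and $\|\nabla r_t\|_2$ are integrable on
$[1,\infty)$. Since the entropy is non-negative,
\begin{equation}\label{eq:J}
\int_1^tJ\le K+\tfrac32\varepsilon^2t .
\end{equation}

We next bound $a$, following \cite{GLWY}. Let
$\varphi=(\pi_{t,x}/\mu_{A,x})^{1/2}$. The Cauchy--Schwarz inequality and
\eqref{eq:kappa} give
\[
\|\pi_{t,x}-\mu_{A,x}\|_{L^1}^2\le\overline{(\varphi-1)^2}\;\overline{(\varphi+1)^2}
=4\,\mathrm{Var}_{\mu_{A,x}}(\varphi)\le\kappa^{-1}I(\pi_{t,x}|\mu_{A,x}).
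\]
Thus $\int|a|^2r_t\le D^2J/\kappa$, and
\[
\|u_t\|_2^2\le\frac{2D^2}\kappa J+2\varepsilon^2+(D+\varepsilon)^2\|r_t-1\|_2 .
\]
The first claim follows from \eqref{eq:J}, as $3D^2/\kappa+2\le3Q^2$. For a
stationary state, divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{lem}\label{lem:stationary}
For small $\varepsilon$, every stationary state satisfies
$\|S_{h_\infty-1}\|_p\lesssim\varepsilon^{4/p^2}$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:average} and the bound $|u_\infty|\le D+1$, we have
$\|\sP u_\infty\|_p^p\lesssim\|u_\infty\|_2^2\lesssim\varepsilon^2$. Test the
stationary form of \eqref{eq:h} against $h_\infty^{p-1}$. With
$\varphi=h_\infty^{p/2}$, this gives
\[
\|\nabla\varphi\|^2=\frac p2\int\varphi\,\big(\delta+(\sP u_\infty,0)\big)\cdot\nabla\varphi\ \mu_A .
\]
Let $\varphi_0=\int\varphi\mu_A$. By H\"older's inequality and
Lemma~\ref{lem:twoscale} (ii) and (iii),
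\[
\|\nabla\varphi\|\le\frac p2\big(\varepsilon\|\varphi\|+\|\sP u_\infty\|_p\|S_\varphi\|_q\big)
\lesssim\varepsilon^{2/p}\big(\varphi_0+\|\nabla\varphi\|\big).
\]
For small $\varepsilon$ the last term is absorbed by the left-hand side.
Lemma~\ref{lem:twoscale} (ii) then gives
$\|\varphi/\varphi_0-1\|\lesssim\varepsilon^{2/p}$.

Set $f=h_\infty/\varphi_0^{2/p}$. Since $p/2\ge1$, we have
$|f-1|^{p/2}\le|f^{p/2}-1|=|\varphi/\varphi_0-1|$. Hence
$\|f-1\|_{L^p(\mu_A)}\lesssim\varepsilon^{4/p^2}$. For small $\varepsilon$ this
implies $\int f\mu_A\ge\frac12$. As $h_\infty=f/\int f\mu_A$, we conclude that
\[
\|S_{h_\infty-1}\|_p\le\|h_\infty-1\|_{L^p(\mu_A)}\le4\|f-1\|_{L^p(\mu_A)}
\lesssim\varepsilon^{4/p^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:robust}}\label{subsec:proof2}

\begin{proof}
Take a stationary state, which exists by (F2). The bound on
$B_\infty-\nabla A=\sP u_\infty$ follows from Lemma~\ref{lem:average}. Given a
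solution, let $f=h_t-h_\infty$. Then $\bar f=r_t-1$ and $\int f\mu_A=0$. By
\eqref{eq:h},
\[
u_t-u_\infty=\overline{\sigma f}-\overline{\delta_1f}-\bar fu_t,
\qquad\text{hence}\qquad|u_t-u_\infty|\le2(D+1)S_f .
\]
Subtracting the equations for $h_t$ and $h_\infty$ and testing against $f$, we
get
\[
\frac12\frac{\dd}{\dd t}\|f\|^2=-\|\nabla f\|^2+J_0+J_1+J_2+J_3,
\]
where
\begin{align*}
J_0&=\int_{\IT^m}\sP(\overline{\sigma f})\cdot\overline{\nabla_xf},&
J_1&=-\int_{\IT^m}\sP(\overline{\delta_1f}+\bar fu_t)\cdot\overline{\nabla_xf},\\
J_2&=\int_{\IT^n}f\,(\delta\cdot\nabla f+\sP u_t\cdot\nabla_xf)\,\mu_A,&
J_3&=\int_{\IT^n}(h_\infty-1)\,\sP(u_t-u_\infty)\cdot\nabla_xf\ \mu_A .
\end{align*}

\noindent\textbf{Step 1:} We begin with $J_0$, which is not small.
Lemma~\ref{lem:twoscale} (i) bounds $\|\overline{\sigma f}\|_2$ both by
$\|\nabla_xf\|+\|\nabla r_t\|_2$ and by $Q\|\nabla_yf\|$. Average these bounds
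with weights $1-\theta$ and $\theta$, where $\theta=\eta/(2Q^2)$:
\begin{align*}
J_0&\le\big((1-\theta)\|\nabla_xf\|+\theta Q\|\nabla_yf\|+\|\nabla r_t\|_2\big)\|\nabla_xf\|\\
&\le\Big(1-\frac\theta4\Big)\|\nabla_xf\|^2+\frac\eta4\|\nabla_yf\|^2
+\frac1\theta\|\nabla r_t\|_2^2 .
\end{align*}
Since $\theta\le\eta$, it follows that
\begin{equation}\label{eq:J0}
-\|\nabla f\|^2+J_0\le-\frac\theta4\|\nabla f\|^2
-\Big(1-\frac\eta2\Big)\|\nabla_yf\|^2+\frac1\theta\|\nabla r_t\|_2^2 .
\end{equation}

\noindent\textbf{Step 2:} For the other terms we use the Cauchy--Schwarz
inequality in $y$, H\"older's inequality in $x$, and the boundedness of $\sP$:
\[
|J_1|+|J_2|\lesssim(\varepsilon+\|u_t\|_p)\|S_f\|_q\|\nabla f\|,\qquad
|J_3|\lesssim\|S_{h_\infty-1}\|_p\|S_f\|_q\|\nabla f\| .
\]
Let $\omega_t=\varepsilon^{4/p^2}+\|u_t\|_p$. Since $f$ has mean zero,
Lemma~\ref{lem:twoscale} gives
$\|S_f\|_q\lesssim\|\nabla f\|^{1-2/p}\|f\|^{2/p}$. Together with
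Lemma~\ref{lem:stationary}, this yields
$|J_1|+|J_2|+|J_3|\lesssim\omega_t\|f\|^{2/p}\|\nabla f\|^{2-2/p}$. Moreover
$\omega_t^p\lesssim\varepsilon^{4/p}+\|u_t\|_2^2$. By Young's inequality, there
is a controlled $C$ such that
\begin{equation}\label{eq:J123}
|J_1|+|J_2|+|J_3|\le\frac\theta4\|\nabla f\|^2+\lambda_t\|f\|^2,\qquad
\lambda_t:=C\big(\varepsilon^{4/p}+\|u_t\|_2^2\big).
\end{equation}

\noindent\textbf{Step 3:} By \eqref{eq:kappa} and $\kappa\le4\pi^2$,
\[
\|\nabla_yf\|^2\ge\kappa\big(\|f\|^2-\|r_t-1\|_2^2\big),\qquad
\|\nabla r_t\|_2^2\ge\kappa\|r_t-1\|_2^2 .
\]
Adding \eqref{eq:J0} and \eqref{eq:J123}, we therefore obtain
\[
\frac12\frac{\dd}{\dd t}\|f\|^2\le-\Big(\Big(1-\frac\eta2\Big)\kappa-\lambda_t\Big)\|f\|^2
+\Big(1+\frac1\theta\Big)\|\nabla r_t\|_2^2 .
\]
Let $\Phi=\|f\|^2+\frac2\eta(1+\frac1\theta)\|r_t-1\|_2^2$. By (F1),
\[
\frac12\Phi'\le-\Big(\Big(1-\frac\eta2\Big)\kappa-\lambda_t\Big)\Phi .
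\]
For small $\varepsilon$, Lemma~\ref{lem:average} gives
\[
\int_1^t\lambda_{t'}\,\dd t'\le K+C\big(\varepsilon^{4/p}+3Q^2\varepsilon^2\big)t
\le K+\frac{\eta\kappa}2t .
\]
Hence $\Phi(t)\le Ke^{-2(1-\eta)\kappa t}$ for $t\ge1$. Finally,
\[
\cH(\pi_t|\pi_\infty)\le\int\frac{(\pi_t-\pi_\infty)^2}{\pi_\infty}
\le\|1/h_\infty\|_\infty\|f\|^2 .
\]
The bias is controlled by \eqref{eq:bias}. Bounded times and uniqueness are
handled as in Step~3 of Section~\ref{subsec:proof1}.
\end{proof}

\section{Non-uniqueness of the stationary measure}\label{sec:sharp}

Section~\ref{subsec:family} studies a family of forces on $\IT^2$, and
Section~\ref{subsec:proof3} selects from it the examples of
Theorem~\ref{thm:sharp}. These forces add to a gradient a drift that preserves
the Gibbs measure, a classical device for accelerating linear samplers
\cite{HHS}. We apply degree theory to the fixed-point map that is used in
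\cite{LMM} to prove existence.

\subsection{Intermediate results}\label{subsec:family}

Let $m=1$ and $n=2$. Let $k=k_1/k_2$, with $k_1,k_2$ coprime positive integers,
and set $z=y-kx$. Any $1/k_2$-periodic function of $z$ is well defined on
$\IT^2$. Take two such smooth functions, $U$ even and $\phi$ odd, with
$\int_0^1e^{-U}=1$, and write $\langle\varphi\rangle=\int_0^1\varphi e^{-U}$.
Consider
\begin{equation}\label{eq:family}
\mu=e^{-U(z)},\qquad v=\phi(z)\,(1,k),\qquad
\cF=\nabla\ln\mu+v=\big(kU'+\phi,\,-U'+k\phi\big)(z).
\end{equation}
We have $\nabla\cdot(\mu v)=0$ and $\langle kU'+\phi\rangle=0$. Thus $(\mu,0)$
is a stationary state of both algorithms, with current velocity $v$.

For $B\in\mathcal C(\IT)$, let $\pi_B$ be the invariant density of the drift
$\cF+(B,0)$, given by (F3), and let
\[
T(B)(x)=-\int_\IT\cF_1(x,y)\,\pi_{B,x}(y)\,\dd y .
\]
Then $T(0)=0$. A function on $\IT$ with mean zero is a gradient, so every fixed
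point of $T$ with mean zero gives a stationary state of both algorithms.

\begin{lem}\label{lem:T}
The map $T:\mathcal C(\IT)\to\mathcal C(\IT)$ is smooth, has bounded range, and
sends bounded sets to relatively compact sets. It commutes with translations and
preserves odd functions. There are real numbers $\tau_j=\tau_{-j}$, tending to
$0$, such that $T'(0)e^{2\pi ijx}=\tau_je^{2\pi ijx}$. If $\phi$ is replaced
with $\vartheta\phi$, then $\tau_j$ is an analytic function of
$\vartheta\in\IR$, which vanishes at $\vartheta=0$ when $j\ne0$.
\end{lem}

\begin{proof}
Let $\mathcal K_Bf=\Delta^{-1}\nabla\cdot((\cF+(B,0))f)$, where $\Delta^{-1}$
takes values in functions with mean zero. This operator is bounded from
$L^\infty(\IT^2)$ to $W^{1,4}\subset\mathcal C^{1/2}$, hence compact on
$\mathcal C(\IT^2)$. One has $(\mathrm{Id}-\mathcal K_B)\pi_B=1$. If
$f=\mathcal K_Bf$, then $\pi_B+\epsilon f$ is an invariant probability density
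in $H^1$ for small $\epsilon$, so $f=0$ by (F3). By the Fredholm alternative,
$\mathrm{Id}-\mathcal K_B$ is invertible. It is affine in $(B,\vartheta)$, so
$\pi_B$ and $T(B)$ are analytic in $(B,\vartheta)$.

Clearly $\|T(B)\|_\infty\le\|\cF\|_\infty$. For $B$ in a bounded set, $\pi_B$ is
bounded above and below by (F3), and $\pi_B=1+\mathcal K_B\pi_B$ is bounded in
$\mathcal C^{1/2}$. So is $T(B)$, which proves compactness.

The force is invariant under $(x,y)\mapsto(x+x_0,y+kx_0)$ and odd under
$(x,y)\mapsto(-x,-y)$. Uniqueness in (F3) gives the two symmetries of $T$. Hence
$T'(0)$ is a Fourier multiplier with real even symbol. It is compact, being the
derivative of a compact map, so $\tau_j\to0$. Finally, if $\vartheta=0$ and
$B=H'$, then $\pi_B\propto e^{H(x)}\mu$ and $T(B)=0$.
\end{proof}

\begin{lem}\label{lem:degree}
Suppose that $\tau_1>1$. There are $\vartheta\in(0,1)$ arbitrarily close to $1$
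such that, after replacing $\phi$ with $\vartheta\phi$ in \eqref{eq:family},
both algorithms have infinitely many stationary states.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:T}, only countably many $\vartheta$ satisfy $\tau_j=1$ for
some $j\ge1$. Choose $\vartheta$ outside this set, close enough to $1$ that
$\tau_1>1$ still holds. Let $j$ be the largest index with $\tau_j>1$. Let $X$ be
the Banach space of continuous odd $1/j$-periodic functions. It is stable
under~$T$.

Taking Fourier coefficients, we see that the generalized eigenspace of
$T'(0)|_X$ for an eigenvalue $\tau\ne0$ is spanned by the functions
$\sin(2\pi ljx)$, $l\ge1$, with $\tau_{lj}=\tau$. Thus $1$ is not an eigenvalue,
and there is exactly one eigenvalue greater than $1$, which is algebraically
simple.

The Leray--Schauder index formula \cite[\S8]{Deimling} states that, for a
compact $\mathcal C^1$ map, a fixed point at which $1$ is not an eigenvalue of
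the derivative is isolated and has index $(-1)^d$. Here $d$ is the number of
real eigenvalues greater than $1$, counted with algebraic multiplicity. So $0$
has index $-1$ in $X$. On the other hand, the degree of $\mathrm{Id}-T$ on a
ball centred at $0$ of radius greater than $\|\cF\|_\infty$ equals $1$, by the
homotopy $\mathrm{Id}-\lambda T$, $0\le\lambda\le1$. Hence $T$ has a fixed point
$B\in X\setminus\{0\}$. It is odd and non-zero, so it has mean zero and is not
constant. Its translates give infinitely many stationary states.
\end{proof}

It remains to compute $\tau_1$ at low temperature.

\begin{lem}\label{lem:limit}
Fix $k$ and $\ell>0$, and let $U$ and $\phi$ depend on a parameter
$\beta\to\infty$. Suppose that $\langle\varphi\rangle\to\varphi(0)$ for every
continuous $1/k_2$-periodic $\varphi$, and that
\begin{equation}\label{eq:phi}
\big|\langle\phi\varphi\rangle-\ell\langle\varphi'\rangle\big|
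\le o(1)\,\langle|\varphi'|^2\rangle^{1/2}
\end{equation}
uniformly over smooth $1/k_2$-periodic $\varphi$. Then
$\tau_1\to\ell(k+\ell)/(1+\ell^2)$. In particular, if $k\ell>1$, then
$\tau_1>1$ for all large $\beta$.
\end{lem}

\begin{proof}
Let $\zeta=2\pi$. Write the derivative of $B\mapsto\pi_B$ at $0$, in the
direction $e^{i\zeta x}$, as $\mu\,(e^{i\zeta x}/(i\zeta)+f)$. Differentiating
the stationary equation gives
\[
\nabla\cdot(\mu\nabla f)-\mu\,v\cdot\nabla f=\mu\,\phi(z)\,e^{i\zeta x},
\]
so $f$ is smooth. By the translation symmetry, $f=e^{i\zeta x}\psi(z)$. The
function $\psi$ has periods $1$ and $k$, hence period $1/k_2$. Since
$\langle kU'+\phi\rangle=0$ and $\langle U'\psi\rangle=\langle\psi'\rangle$,
\begin{equation}\label{eq:tau}
\tau_1=-\langle(kU'+\phi)\psi\rangle=-k\langle\psi'\rangle-\langle\phi\psi\rangle .
\end{equation}
Testing the equation for $f$ against $e^{-i\zeta x}\varphi(z)$ yields
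\begin{equation}\label{eq:weak}
\big\langle(i\zeta\psi-k\psi')(i\zeta\varphi+k\varphi')\big\rangle
-\langle\psi'\varphi'\rangle-i\zeta\langle\phi\psi\varphi\rangle
=\langle\phi\varphi\rangle .
\end{equation}
We use three test functions. First take for $\varphi$ the complex conjugate of
$\psi$, and keep the real part. By \eqref{eq:phi},
\[
\langle|i\zeta\psi-k\psi'|^2\rangle+\langle|\psi'|^2\rangle
\le(\ell+o(1))\langle|\psi'|^2\rangle^{1/2}.
\]
So $\psi'$ and $\psi$ remain bounded in $L^2(e^{-U})$. Set
$s=\langle\psi'\rangle$ and $d=i\zeta\langle\psi\rangle$. By \eqref{eq:phi},
$\langle\phi\psi\rangle=\ell s+o(1)$.

Next take $\varphi=1$. This gives
$d=ks+\langle\phi\psi\rangle=(k+\ell)s+o(1)$.

Finally take $\varphi=\chi$, where $\chi(z)=\sin(2\pi k_2z)/(2\pi k_2)$. The
functions $\chi$ and $\chi'$ are bounded, and
$\langle\chi^2\rangle+\langle(\chi'-1)^2\rangle\to0$. Applying \eqref{eq:phi} to
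$\chi$ and to $\psi\chi$, we find $\langle\phi\chi\rangle=\ell+o(1)$ and
$i\zeta\langle\phi\psi\chi\rangle=\ell d+o(1)$. Thus \eqref{eq:weak} becomes
\[
k(d-ks)-s-\ell d=\ell+o(1).
\]
Substituting $d=(k+\ell)s+o(1)$ gives $s\to-\ell/(1+\ell^2)$. By
\eqref{eq:tau}, $\tau_1=-(k+\ell)s+o(1)$, which is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{subsec:proof3}

\begin{proof}
In each case we check the hypotheses of Lemma~\ref{lem:limit} with $k\ell>1$,
fix a large $\beta$, and apply Lemma~\ref{lem:degree}. The concentration of
$e^{-U}$ is clear in all three cases.

\medskip\noindent(i) Since $\gamma(\sM_0,\sL_0)>1$, there is $\ell\in(0,\sL_0]$
with $\ell(\sM_0-\ell)>1$. Choose a rational $k\in(1/\ell,\sM_0-\ell)$, and take
\[
U=-\beta\cos(2\pi k_2z)+\text{constant},\qquad\phi=\ell U'.
\]
The left-hand side of \eqref{eq:phi} vanishes. For any positive $\mathcal C^1$
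density $\nu$ on $\IT$,
\[
\Big|\int U'(y-kx)(\nu-\mu_x)\,\dd y\Big|
=\Big|\int\partial_y\ln\frac\nu{\mu_x}\ \nu\,\dd y\Big|\le\sqrt{I(\nu|\mu_x)},
\]
so $[U']\le1$ for the stationary state $(\mu,0)$. The final force has
$\cF_1=(k+\vartheta\ell)U'$ and $v_1=\vartheta\ell U'$. Hence
$\sM\le k+\ell\le\sM_0$ and $\sL\le\ell\le\sL_0$.

For general $1\le m<n$, let this force act on $(x_1,y_1)$ and set its other
components to zero. Each stationary density extends as a function of $(x_1,y_1)$
only, with bias $(B(x_1),0,\dots,0)$. This bias is still a gradient, and the
proof of $[U']\le1$ is unchanged.

\medskip\noindent(ii) Take $k=1$ and $\ell=1+\epsilon/2$. Let $Z$ be a centred
Gaussian variable with variance $1/\beta$, and let $e^{-U}$ be the density of
$Z$ modulo $1$. It is smooth, positive and even. It satisfies $LSI(\beta)$, by
the Gaussian log-Sobolev inequality applied to periodic functions. With
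$\chi(z)=\sin(2\pi z)/(2\pi)$, set $\phi=(1+\ell)\beta\chi-U'$. Integration by
parts gives
$\langle U'\varphi\rangle=\langle\varphi'\rangle=\beta\,\IE[Z\varphi(Z)]$, so
\[
\langle\phi\varphi\rangle-\ell\langle\varphi'\rangle
=(1+\ell)\beta\,\IE\big[(\chi(Z)-Z)\varphi(Z)\big].
\]
The variable $\chi(Z)-Z$ is centred, with $L^2$ norm $O(\beta^{-3/2})$. The
Gaussian Poincar\'e inequality gives
$\mathrm{Var}\,\varphi(Z)\le\beta^{-1}\langle|\varphi'|^2\rangle$. Hence
\eqref{eq:phi} holds with a factor $O(1/\beta)$. The final force has
\[
\cF_1=\vartheta(2+\epsilon/2)\beta\,\chi(y-x)+(1-\vartheta)U'(y-x).
\]
For $\vartheta$ close enough to $1$, it is $(2+\epsilon)\beta$-Lipschitz in each
variable. The stationary state $(\mu,0)$ admits the constant $\rho=\beta$.

\medskip\noindent(iii) Take $k=1$, $\ell=2$ and
$U=-\beta\cos(2\pi z)+\text{constant}$. Fix a smooth even function
$\varrho_0:\IR\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let
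$b=\beta^{-1/2}\ln\beta$, and let $\varrho(z)=\varrho_0(z/b)$ for
$|z|\le\frac12$, extended periodically. Set $\phi=\ell(U'\varrho-\varrho')$.
Integration by parts gives
$\langle\phi\varphi\rangle=\ell\langle\varrho\varphi'\rangle$. Since
$\beta b^2\to\infty$, we have $\langle(1-\varrho)^2\rangle\to0$, which proves
\eqref{eq:phi}. Moreover
\[
\|\phi\|_\infty\le C(\beta b+1/b)\le C'\beta^{1/2}\ln\beta .
\]
The force given by Lemma~\ref{lem:degree} is
$-\beta\nabla V+\vartheta\phi\,(1,1)$. Up to the change of time, it describes
the algorithms at inverse temperature $\beta$ with the force
$-\nabla V+\beta^{-1}\vartheta\phi\,(1,1)$, which satisfies the required bound.
\end{proof}

\begin{small}
\begin{thebibliography}{99}

\bibitem{AL} H.~Alrachid and T.~Leli\`evre. Long-time convergence of an adaptive
biasing force method: variance reduction by Helmholtz projection.
\textit{SMAI J. Comput. Math.}, 1:55--82, 2015.

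\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \textit{Analysis and Geometry
of Markov Diffusion Operators}. Springer, 2014.

\bibitem{BBM} M.~Bena\"im, C.-E.~Br\'ehier and P.~Monmarch\'e. Analysis of an
Adaptive Biasing Force method based on self-interacting dynamics.
\textit{Electron. J. Probab.}, 25, 2020.

\bibitem{BCCHL} N.~Blassel, L.~Carillo, A.~Coatantiec, J.-B.~Himbert and
T.~Leli\`evre. Entropy dissipation and exponential convergence for adaptive
biasing dynamics. arXiv:2612.26619, 2026.

\bibitem{DP} E.~Darve and A.~Pohorille. Calculating free energies using average
force. \textit{J. Chem. Phys.}, 115:9169--9183, 2001.

\bibitem{Deimling} K.~Deimling. \textit{Nonlinear Functional Analysis}.
Springer, 1985.

\bibitem{GLWY} A.~Guillin, C.~L\'eonard, L.~Wu and N.~Yao.
Transportation-information inequalities for Markov processes.
\textit{Probab. Theory Related Fields}, 144:669--695, 2009.

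\bibitem{HC} J.~H\'enin and C.~Chipot. Overcoming free energy barriers using
unconstrained molecular dynamics simulations. \textit{J. Chem. Phys.},
121:2904--2914, 2004.

\bibitem{HHS} C.-R.~Hwang, S.-Y.~Hwang-Ma and S.-J.~Sheu. Accelerating
diffusions. \textit{Ann. Appl. Probab.}, 15:1433--1444, 2005.

\bibitem{JLR} B.~Jourdain, T.~Leli\`evre and R.~Roux. Existence, uniqueness and
convergence of a particle approximation for the Adaptive Biasing Force process.
\textit{ESAIM Math. Model. Numer. Anal.}, 44:831--865, 2010.

\bibitem{L09} T.~Leli\`evre. A general two-scale criteria for logarithmic
Sobolev inequalities. \textit{J. Funct. Anal.}, 256:2211--2221, 2009.

\bibitem{LLM} T.~Leli\`evre, X.~Lin and P.~Monmarch\'e. Convergence rates for an
Adaptive Biasing Potential scheme from a Wasserstein optimization perspective.
arXiv:2501.17979, 2025.

\bibitem{LMM} T.~Leli\`evre, L.~Maurin and P.~Monmarch\'e. The adaptive biasing
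force algorithm with non-conservative forces and related topics.
\textit{ESAIM Math. Model. Numer. Anal.}, 56:529--564, 2022. arXiv:2102.09957.

\bibitem{LRS} T.~Leli\`evre, M.~Rousset and G.~Stoltz. Long-time convergence of
an adaptive biasing force method. \textit{Nonlinearity}, 21:1155--1181, 2008.

\bibitem{OV} F.~Otto and C.~Villani. Generalization of an inequality by
Talagrand and links with the logarithmic Sobolev inequality.
\textit{J. Funct. Anal.}, 173:361--400, 2000.

\end{thebibliography}
\end{small}

\end{document}
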